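# Sharp Regularity of State-constraint Multipliers for $C^1$ Control-affine Systems with Smooth Convex Control Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nagahisa proved that state-variable inequality constraints have square integrable multipliers when the optimal solution satisfies an integral regularity condition. We determine when this condition can be replaced by a pointwise one of Gamkrelidze's type. We treat control-affine systems with $C^1$ coefficients, $C^{1,1}$ state constraints and a compact convex control set $U\subset R^m$ with $C^1$ boundary. The replacement is valid for all problems with control set $U$ if and only if $\partial U$ is of class $C^{1,1}$ and its principal curvatures are uniformly comparable with each other. The multipliers are then bounded. For every other $U$ we construct a linear time optimal problem, with pointwise regular optimal solutions, whose multipliers lie in no $L^r$, $r>1$. If $\partial U$ is merely $C^{1,1}$, the multipliers of pointwise regular solutions are absolutely continuous on the open time interval for $m\le3$. For $m\ge4$ they can have a singular part, and the infimum of the packing dimensions of the sets that they can charge in that interval is exactly $(m-2)/(2m-5)$.

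**Key Words.** Optimal control, State constraint, Adjoint variable, Regularity condition, Pinched curvature, Packing dimension

## 1. Introduction

The maximum principle under state constraints goes back to Gamkrelidze [1], who assumed a pointwise regularity of the control along the boundary of the admissible region. In the general theory [2,3] the multipliers of the state constraints are measures, and the adjoint variables are only of bounded variation. Nagahisa [4] introduced another regularity, an $L^2$ estimate for the linearized system. He showed that it gives square integrable multipliers and absolutely continuous adjoint variables for $C^1$ data. His condition requires a variation to be constructed for every polynomial, so it is natural to ask how much of his theorem survives when only pointwise regularity is assumed.

Bounded multipliers are known under pointwise regularity together with a strong convexity assumption, such as the strengthened Legendre condition [5-9]. Hölder estimates under monotonicity assumptions on the Hamiltonian are given in [10]. Without assumptions of this kind, the best published result known to us is the Hölder continuity, with exponent $1/2$, of the distribution function of the multiplier, due to Arutyunov and Karamzin [11] (see also [12]).

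In this paper we answer the question for control-affine systems with $C^1$ coefficients and $C^{1,1}$ state constraints, in terms of the control set. Let $U\subset R^m$ be compact and convex with $C^1$ boundary. We call $U$ *pinched* if $\partial U$ is of class $C^{1,1}$ and its largest principal curvature is almost everywhere at most a constant times its smallest. The curvatures may vanish. For pointwise regular solutions, and on the open time interval, we prove the following.

1. If $U$ is pinched, Nagahisa's condition holds and all multipliers are bounded (Theorem 1).
2. For every $U$ that is not pinched, there is a linear time optimal problem with two states and one state constraint whose multipliers lie in no $L^r$, $r>1$. In fact, any prescribed integrability beyond $L^1$ can be made to fail (Theorem 3).
3. If $\partial U$ is of class $C^{1,1}$, the multipliers are absolutely continuous when $m\le3$. When $m\ge4$ they vanish on sets of packing dimension less than $(m-2)/(2m-5)$ (Theorem 2), and this number cannot be increased (Theorem 4).

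Thus, in this class, pinching is the exact substitute for strong convexity. No control set guarantees square integrable multipliers without guaranteeing bounded ones.

Three ideas are borrowed. The comparison of two instants with the same active constraints is due to Hager [5]. Pinching is the form for hypersurfaces, with bounded curvature added, of the quasiuniform convexity of Kovalev and Maldonado [13], and Lemma 1(ii) adapts its known equivalence with Kovalev's $\delta$-monotonicity [14]. The curve in Theorem 4 is a variant of Whitney's arc [15].

Section 2 contains lemmas on convex sets and measures. Section 3 formulates the problems, and section 4 treats the two regularities. The positive results are proved in section 5, and the examples are constructed in section 6.

## 2. Preliminary Results

Throughout, $U$ is a closed convex subset of $R^m$, $m\ge2$, with non-empty interior and $C^1$ boundary, and $N(v)$ is the outer unit normal at $v\in\partial U$. A vector $p$ is *normal at* $v\in U$ if $p\cdot(v'-v)\le0$ for all $v'\in U$. This means that $p=0$, or that $v\in\partial U$ and $p=|p|N(v)$. The letter $C$ denotes positive constants which may change from line to line.

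**Condition 1.** The set $U$ is called *pinched* if, on each bounded part of $\partial U$,

(C1) $N$ is Lipschitz continuous,

(C2) the extreme principal curvatures satisfy $\kappa_{\max}\le C\kappa_{\min}$ almost everywhere.

For $v,v'\in\partial U$ write $\Delta v=v'-v$ and $\Delta N=N(v')-N(v)$. Then
$$\Delta N\cdot\Delta v=N(v')\cdot(v'-v)+N(v)\cdot(v-v'),\tag{1}$$
and both terms are non-negative. If their sum vanishes, the segment $[v,v']$ lies in $\partial U$ and $N$ is constant on it.

**Lemma 1.** Suppose (C1).

(i) On each bounded part of $\partial U$ we have $|\Delta N|^2\le C\,\Delta N\cdot\Delta v$.

(ii) Condition (C2) holds if and only if each bounded part of $\partial U$ admits a constant $L$ such that
$$|\Delta N|\,|\Delta v|\le L\,\Delta N\cdot\Delta v.\tag{2}$$

**Proof.** (i) A $C^{1,1}$ boundary has interior tangent balls of a radius $r$ that is uniform on bounded parts. Hence $v-rN(v)+rN(v')\in U$, and so $N(v')\cdot(v'-v)\ge r|\Delta N|^2/2$.

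(ii) Suppose (2). We may assume $m\ge3$. Where $N$ is differentiable, its differential $W$ satisfies $|Ww||w|\le L\,Ww\cdot w$ for tangent $w$. Take $w=e_{\min}+e_{\max}/(2L)$, with orthonormal principal directions $e_{\min},e_{\max}$. This gives $\kappa_{\max}\le4L^2\kappa_{\min}$.

Conversely, suppose (C2), and let (2) fail with $L=k$ for pairs $v_k\to v$, $v_k'\to v'$. Then (1) vanishes for the limit pair. Near $[v,v']$ the boundary is therefore the graph of a convex function $G$, with bounded Lipschitz gradient, over a convex open subset of $N(v)^\perp$. The eigenvalues of $D^2G$ are comparable with the principal curvatures, so $|D^2G\,w||w|\le C\,D^2G\,w\cdot w$ almost everywhere. Integrating along almost every segment and using continuity, we obtain
$$|\nabla G(w')-\nabla G(w)|\,|w'-w|\le C\,(\nabla G(w')-\nabla G(w))\cdot(w'-w).$$
The last scalar product is (1) with $N$ replaced by its bounded positive multiple $(\nabla G,-1)$. Hence (2) holds near $[v,v']$ with a fixed $L$, a contradiction. □

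**Lemma 2.** Suppose (C1). Let $p,p'$ be normal at points $v,v'$ of a bounded set $U_0\subset U$, and put $\alpha=\min\{|p|,|p'|\}$. Suppose that $p'-p=q+e$ and that, for some $\varepsilon>0$ and $\theta,\delta\ge0$,
$$\operatorname{dist}(q,Rp)\ge\varepsilon\theta,\qquad \operatorname{dist}(q,Rp')\ge\varepsilon\theta,\qquad q\cdot(v'-v)\le\theta\delta,\tag{3}$$
where $Rp$ is the linear span of $p$. Then
$$\theta^2\le C\big(|e|^2+\alpha^2\delta^2+\alpha|e||v'-v|\big).\tag{4}$$
If $U$ is pinched, then
$$\theta\le C(|e|+\alpha\delta).\tag{5}$$
The constants depend only on $U$, $U_0$ and $\varepsilon$.

**Proof.** We may assume $|e|<\varepsilon\theta/2$ and, by symmetry, $\alpha=|p|$. Then $\operatorname{dist}(p,Rp')>\varepsilon\theta/2$. Thus $p,p'\ne0$, the points $v,v'$ are distinct boundary points, and
$$\theta\le C\alpha|\Delta N|\le C\alpha|\Delta v|.\tag{6}$$
Since both terms of (1) are non-negative,
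$$\alpha\,\Delta N\cdot\Delta v\le(p'-p)\cdot\Delta v\le\theta\delta+|e||\Delta v|.$$
By (6) and Lemma 1(i), $\theta^2\le C\alpha(\theta\delta+|e||\Delta v|)$, which implies (4). If $U$ is pinched, (6) and (2) give
$$\theta|\Delta v|\le C(\theta\delta+|e||\Delta v|)\le C(\alpha\delta+|e|)|\Delta v|,$$
which is (5). □

For compact $U$, let $\mathcal O$ be the open set of triples $z=(c,b,y)\in R^m\times R^m\times R$ such that $c\neq0$ and the hyperplane $c\cdot v=y$ meets the interior of $U$.

**Lemma 3.** Let $U$ be compact.

(i) There is a continuous function $F$ on $\mathcal O$ with the following property. If $b+\nu c$ is normal at $v$ and $\nu\ne F(z)$, then $c\cdot v-y$ is non-zero and has the sign of $\nu-F(z)$.

(ii) If $U$ is not pinched, there are $z_*=(c_*,b_*,y_*)\in\mathcal O$, with $c_*,b_*$ orthonormal, and sequences $z_k,z_k'\to z_*$ such that
$$F(z_k)=0,\qquad F(z_k')=d_k>0,\qquad |z_k'-z_k|/d_k\to0,$$
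and $0\le F\le d_k$ on $[z_k,z_k']$. If (C1) holds, $z_k$ and $z_k'$ can be taken to differ only in the component $b$.

**Proof.** (i) The convex function $\nu\mapsto\max_{v\in U}(b+\nu c)\cdot v-\nu y$ is coercive, locally uniformly in $z$. Its subgradients at $\nu$ are the numbers $c\cdot v-y$ such that $b+\nu c$ is normal at $v$.

Let $\nu$ be a minimizer, and take such a $v$ with $c\cdot v=y$. The minimum value is $b\cdot v$. If $\nu'$ were another minimizer, $b+\nu'c$ would also be normal at $v$. Then $c$ would be parallel to $N(v)$ and the hyperplane would support $U$, which is excluded. The minimizer $F(z)$ is therefore unique, and hence continuous in $z$. The sign property follows from convexity.

(ii) We choose pairs $v_k,v_k'\in\partial U$ and decompositions $\Delta N=d_kc_k+e_k$ with
$$|c_k|=1,\qquad d_k>0,\qquad |e_k|+|c_k\cdot\Delta v|=o(d_k),\qquad \Delta N\to0.$$

If (C1) fails, take pairs with $|\Delta v|=o(|\Delta N|)$ and put $e_k=0$. Here $\Delta N\to0$ by uniform continuity.

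If (C1) holds, Lemma 1(ii) gives pairs with $\Delta N\neq0$ and $\Delta N\cdot\Delta v=o(|\Delta N||\Delta v|)$. Let $e_k$ be the component of $\Delta N$ along $\Delta v$, so that $c_k\cdot\Delta v=0$. Here $\Delta N\to0$ by compactness and the remark after (1).

Since $N(v_k)\cdot\Delta N=-|\Delta N|^2/2$, we have $N(v_k)\cdot c_k\to0$. Along a subsequence, $v_k,v_k'$ converge, say $v_k\to v_*$, and $c_k\to c_*\perp N(v_*)$. The point $z_*=(c_*,N(v_*),c_*\cdot v_*)$ lies in $\mathcal O$, because its hyperplane passes through $v_*$ and is not tangent there. Put
$$z_k=(c_k,\ N(v_k),\ c_k\cdot v_k),\qquad z_k'=(c_k,\ N(v_k)+e_k,\ c_k\cdot v_k').$$
By (i), $F(z_k)=0$ and $F(z_k')=d_k$. Finally, replace $z_k$ by the last zero of $F$ on the segment, and $z_k'$ by the first subsequent point at which $F=d_k$. □

The packing dimension $\dim_P Z$ is the infimum of the numbers $d$ such that $Z$ is a countable union of sets of upper box dimension less than $d$.

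**Lemma 4.** Let $\mu$ be a finite measure without atoms on a bounded interval. Let $E$ be any subset of the interval, and let $w:E\to R^l$ satisfy
$$\mu[\sigma,\tau]^2\le L(\tau-\sigma)\big(\tau-\sigma+|w(\tau)-w(\sigma)|\big)\quad\text{for }\sigma<\tau\text{ in }E.\tag{7}$$
Then $E\cap Z$ is $\mu$-null in each of the following cases:

(i) $l=1$ and $Z$ is Lebesgue null;

(ii) $l\ge2$ and $\dim_PZ<l/(2l-1)$.

**Proof.** Let $M$ be the distribution function of $\mu$. A set is $\mu$-null if its image under $M$ is Lebesgue null. On any $E'\subset E$ whose pairs satisfy $\mu[\sigma,\tau]\ge\sqrt{2L}\,(\tau-\sigma)$, the relation (7) gives
$$\mu[\sigma,\tau]^2\le2L(\tau-\sigma)|w(\tau)-w(\sigma)|,\qquad \tau-\sigma\le|w(\tau)-w(\sigma)|.\tag{8}$$
In particular, $w$ is injective on $E'$.

(i) By de la Vallée Poussin's theorem [16], $M'=+\infty$ at $\mu$-almost every point of $Z$. The points of $E$ with $M'=+\infty$ form a countable union of sets $E'$ as above. By (8), the difference quotients of $M\circ w^{-1}$ tend to zero at every non-isolated point of $w(E')\subset R$. Hence $M(E')$ is Lebesgue null.

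(ii) Choose $\max\{\dim_PZ,1/2\}<d<d'<l/(2l-1)$. After a countable decomposition, we may assume that $Z$ meets at most $2^{id}$ dyadic intervals of length $2^{-i}$ for all large $i$. In each of these intervals, mark the points which cut off, on one side or the other, a part of measure less than $2^{-id'}$. The marked set has measure at most $2\cdot2^{i(d-d')}$, so $\mu$-almost every point is marked only finitely often.

Up to a null set, $E\cap Z$ is thus a countable union of sets $E'$ of small diameter on which
$$\mu[\sigma,\tau]\ge((\tau-\sigma)/2)^{d'}\ge\sqrt{2L}\,(\tau-\sigma).$$
By (8), $\mu[\sigma,\tau]^{2-1/d'}\le4L|w(\tau)-w(\sigma)|$. So $M\circ w^{-1}$ is Hölder continuous on $w(E')\subset R^l$ with exponent $d'/(2d'-1)>l$. Its image has Hausdorff dimension less than $1$ and is Lebesgue null. □

## 3. Formulation of the Control Problems

Let $\Omega$ be the set of measurable essentially bounded functions with values in $U$. A triple $(x,u,T)$, with $x$ absolutely continuous in $R^n$, $u\in\Omega$ and $T>0$, is *feasible* if
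$$\dot x=f(x,u,\tau)=a(x,\tau)+B(x,\tau)u\quad\text{almost everywhere on }[0,T],$$
$$h_j(x(\tau))\le0\quad(0\le\tau\le T,\ j=1,\dots,s),\qquad g^-(x(0))\le0,\qquad g^+(x(T))\le0.$$
As in [4], the problem (OCP) is to minimize $g_0(x(T))$, and (TOCP) is to minimize $T$. We assume that $a$, $B$, $g_0$ and the vector functions $g^\pm$ are of class $C^1$, and that the $h_j$ have locally Lipschitz gradients. A subscript $\xi$ denotes the derivative with respect to the state.

Fix a feasible solution $(\hat x,\hat u,\hat T)$ and put $I=[0,\hat T]$. Let $A$, $\hat a$, $\hat B$ and $H_j$ denote $f_\xi$, $a$, $B$ and $[h_j]_\xi$ along this solution, and put $c_j={}^t(H_j\hat B)$ and $y_j=-H_j\hat a$. Then $A$ is bounded, the other functions are Lipschitz continuous, and
$$\frac{d}{d\tau}h_j(\hat x(\tau))=c_j(\tau)\cdot\hat u(\tau)-y_j(\tau).\tag{9}$$
Let $Z_j=\{\tau\in I\mid h_j(\hat x(\tau))=0\}$ and $J(\tau)=\{j\mid\tau\in Z_j\}$. Let $\mathcal K$ be the convex cone of all solutions, with arbitrary initial values, of
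$$\dot x=Ax+\rho\hat B(u-\hat u),\qquad \rho>0,\quad u\in\Omega.$$
This is the cone generated by the set $Q(\hat x,\hat u,\hat T)$ of [4]. Since $U$ is convex, $\rho$ may also be any bounded positive measurable function.

Let $\pi$ be Lebesgue measure on $I$ plus unit masses at $0$ and $\hat T$. We write $\|\cdot\|_r$ for the norm of $L^r(\pi)$. For a row vector function $\zeta\in L^1(\pi)$ and finite non-negative measures $\mu_j$ on $Z_j$, consider the inequality
$$\int\zeta x\,d\pi+\sum_j\int H_jx\,d\mu_j\ge0\quad\text{for all }x\in\mathcal K.\tag{10}$$
Define the adjoint variable $\psi$ and the vector $p$ by
$$d\psi=-\psi A\,d\tau-\zeta\,d\pi-\sum_jH_j\,d\mu_j,\qquad\psi(\hat T+)=0,\qquad p=-{}^t(\psi\hat B).\tag{11}$$
Integration by parts turns the left side of (10) into $\psi(0-)x(0)-\rho\int p\cdot(u-\hat u)\,d\tau$. Hence (10) is equivalent to
$$\psi(0-)=0,\qquad p(\tau)\text{ is normal at }\hat u(\tau)\text{ for almost all }\tau.\tag{12}$$

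A *multiplier* is a non-zero collection $(\eta_0,\eta^-,\eta^+,\mu_1,\dots,\mu_s)$ of non-negative elements which satisfies (10) with
$$\zeta(0)=\eta^-g^-_\xi(\hat x(0)),\qquad\zeta(\hat T)=\big(\eta_0[g_0]_\xi+\eta^+g^+_\xi\big)(\hat x(\hat T)),\qquad\zeta=0\text{ on }(0,\hat T).$$
The components of $\eta^\pm$ belonging to inactive constraints must vanish, and $\eta_0=0$ for (TOCP). By the maximum principle [2,3], every optimal solution has a multiplier. When $\mu_j=\lambda_j\pi$, we call $\lambda=(\lambda_1,\dots,\lambda_s)$ its *density*. In that case these relations are the necessary conditions (N1)-(N4) of [4].

## 4. Two Regularities of a Feasible Solution

**Definition 1** (Nagahisa [4]). The solution is *regular* if there is a $\beta>0$ such that, for each $s$-vector polynomial $P$, some $x\in\mathcal K$ and $\gamma>0$ satisfy
$$H_jx+\gamma h_j(\hat x)\le P_j\ \text{ on }I\quad(j=1,\dots,s),\qquad\|x\|_2\le\beta\|P\|_2.$$

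Every multiplier of a regular solution has a square integrable density, since (10) gives $-\sum_j\int P_j\,d\mu_j\le\beta\|\zeta\|_2\|P\|_2$ for all $P$.

Let $\Gamma$ be the support of the image of Lebesgue measure under $\tau\mapsto(\tau,\hat u(\tau))$. This compact set projects onto $I$ and contains $(\tau,\hat u(\tau))$ for almost all $\tau$.

**Definition 2.** The solution is *pointwise regular* if for each $(\tau,v)\in\Gamma$ there is a $w\in R^m$, tangent to $\partial U$ at $v$ when $v\in\partial U$, such that $c_j(\tau)\cdot w<0$ for all $j\in J(\tau)$.

This is Gamkrelidze's condition for measurable controls, with linear independence of the $c_j$ weakened to positive independence as in [6].

**Lemma 5.** Let the solution be pointwise regular.

(i) There is an $\varepsilon>0$ such that, if $(\tau,v)\in\Gamma$, $p$ is normal at $v$ and $\theta_j\ge0$, then
$$\operatorname{dist}\Big(\sum_{j\in J(\tau)}\theta_jc_j(\tau),\ Rp\Big)\ge2\varepsilon\sum_{j\in J(\tau)}\theta_j.$$

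(ii) There is an $x\in\mathcal K$ with $H_jx<0$ on $Z_j$ for every $j$.

**Proof.** (i) Suppose not. Since $J(\sigma)\subset J(\tau)$ for $\sigma$ near $\tau$, compactness gives a point $(\tau,v)\in\Gamma$ at which a convex combination of the active $c_j(\tau)$ is zero or a multiple of $N(v)$. Its product with $w$ is then both zero and negative.

(ii) For $(\tau,v)\in\Gamma$, tilting $w$ slightly into $U$ gives a point $v'\in U$ with $c_j(\tau)\cdot(v'-v)<0$ for $j\in J(\tau)$. A finite covering of $\Gamma$ then gives $u\in\Omega$ and $\epsilon>0$ such that, almost everywhere,
$$c_j\cdot(u-\hat u)\le-\epsilon\quad\text{whenever }h_j(\hat x)\ge-\epsilon.$$
Let $x\in\mathcal K$ correspond to this $u$, to $\rho=ke^{k\tau}$ and to $x(0)=\hat B(0)w$, where $w$ belongs to a point $(0,v)\in\Gamma$. Then $|x(\tau)|\le Ce^{k\tau}$ with $C$ independent of $k$. For large $k$ it follows that
$$\frac{d}{d\tau}(H_jx)\le-\frac\epsilon2ke^{k\tau}\quad\text{wherever }h_j(\hat x)\ge-\epsilon.$$

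Choose $\delta>0$ so that $h_j(\hat x)\ge-\epsilon$ within distance $\delta$ of $Z_j$, and so that $Z_j$ meets $[0,\delta]$ only if $0\in Z_j$. Let $\tau\in Z_j$. If $\tau\le\delta$, then $(H_jx)(\tau)\le c_j(0)\cdot w<0$. If $\tau>\delta$, integration over $[\tau-\delta,\tau]$ gives
$$(H_jx)(\tau)\le e^{k\tau}\Big(Ce^{-k\delta}-\frac\epsilon2(1-e^{-k\delta})\Big),$$
which is negative for large $k$. □

Let $U_0$ be the closed convex hull of the essential range of $\hat u$. Fix $\delta_0>0$ so that each $c_j$ varies by at most $\varepsilon$ on intervals of length $\delta_0$. We call $\sigma\le\tau$ in $(0,\hat T)$ a *compatible pair* if $\tau-\sigma\le\delta_0$ and $J(t)\subset J(\sigma)=J(\tau)$ for all $t\in[\sigma,\tau]$.

For a non-empty index set $J$, let $S_J=\{\tau\in(0,\hat T)\mid J(\tau)=J\}$. Each point of $S_J$ has a neighborhood in which all pairs from $S_J$ are compatible.

**Lemma 6.** Let the solution be pointwise regular, and let $\zeta,\mu$ satisfy (10). Put $\bar\mu=\sum_j\mu_j$ and $\bar\zeta(\tau)=|\zeta(\tau)|+\|\zeta\|_1$. The following statements hold with constants independent of $\zeta$ and $\mu$.

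(i) $\bar\mu(I)+\sup|\psi|+\sup|p|\le C\|\zeta\|_1$.

(ii) For each $\tau\in(0,\hat T)$ there are $v^\pm(\tau)\in U_0$ such that $p(\tau\pm)$ is normal at $v^\pm(\tau)$ and
$$c_j(\tau)\cdot v^+(\tau)\le y_j(\tau)\le c_j(\tau)\cdot v^-(\tau)\quad\text{for }j\in J(\tau).$$

(iii) For a compatible pair and any points as in (ii), the normals $p(\sigma-)$ at $v^-(\sigma)$ and $p(\tau+)$ at $v^+(\tau)$ admit a decomposition $p(\tau+)-p(\sigma-)=q+e$ satisfying (3), with
$$\theta=\bar\mu[\sigma,\tau],\qquad\delta=C(\tau-\sigma),\qquad|e|\le C\int_\sigma^\tau\bar\zeta\,dt.$$

**Proof.** (i) Insert the variation of Lemma 5(ii) in (10), and apply Gronwall's inequality to (11).

(ii) Let $v^+$ and $v^-$ be cluster points, as $t\downarrow0$, of the means of $\hat u$ over $[\tau,\tau+t]$ and $[\tau-t,\tau]$. Averaging (12) gives the normality. Averaging (9) gives the inequalities, since each active $h_j(\hat x)$ has a maximum at $\tau$.

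(iii) Put $q=\sum_{j\in J(\tau)}\mu_j[\sigma,\tau]\,c_j(\tau)$. The other $\mu_j$ vanish on $[\sigma,\tau]$. By (11) and (i), the measure $dp-\sum_jc_j\,d\mu_j$ has on $(0,\hat T)$ a density bounded by $C\bar\zeta$. Replacing $c_j(t)$ by $c_j(\tau)$ costs at most $C\theta(\tau-\sigma)\le C\|\zeta\|_1(\tau-\sigma)$. This proves the bound for $e$.

By (12), $p(\tau+)$ is normal at some $v$ with $(\tau,v)\in\Gamma$, and the same holds for $p(\sigma-)$ at time $\sigma$. The first two inequalities of (3) thus follow from Lemma 5(i) and the choice of $\delta_0$. The third follows from (ii) and the Lipschitz continuity of $c_j$ and $y_j$. □

## 5. Multipliers of Pointwise Regular Solutions

In this section $U$ need not be bounded, and the number of state constraints is arbitrary.

**Theorem 1.** Under the assumptions of section 3, let $U$ be pinched and let the feasible solution $(\hat x,\hat u,\hat T)$ be pointwise regular. Then it is regular. Moreover, each of its multipliers has $(\eta_0,\eta^-,\eta^+)\ne0$ and a bounded density, and $\psi$ is Lipschitz continuous on $(0,\hat T)$.

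**Proof.** Let $\zeta,\mu$ satisfy (10). By Lemma 6 and (5), every compatible pair satisfies $\bar\mu[\sigma,\tau]\le C\int_\sigma^\tau\bar\zeta\,dt$. Hence $\bar\mu(V\cap S_J)\le C\int_V\bar\zeta\,dt$ for all open intervals $V$ in a neighborhood of any point of $S_J$. The sets $S_J$ carry $\bar\mu$ on $(0,\hat T)$, and Lemma 6(i) bounds the masses at the two ends. Therefore
$$\mu_j=\lambda_j\pi,\qquad0\le\lambda_j\le C\big(|\zeta|+\|\zeta\|_1\big).\tag{13}$$
This proves the assertions on multipliers. It also gives a constant $C_0>0$ such that $\|\lambda\|_2\le C_0\|\zeta\|_2$ whenever (10) holds with $\zeta\in L^2(\pi)$.

We verify Definition 1 with $\beta=2C_0$. For $P=0$ take $x=0$. For $P\ne0$ it suffices to find $x\in\mathcal K$ with $\|x\|_2\le\beta\|P\|_2$ and $H_jx<P_j$ on each $Z_j$, since a large $\gamma$ then gives the inequality on all of $I$.

Suppose that there is no such $x$. Separation from the open negative cone of $\prod_jC(Z_j)$ gives non-negative measures $\mu_j$, not all zero, with
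$$\ell(x):=\sum_j\int H_jx\,d\mu_j\ge\sum_j\int P_j\,d\mu_j=:-M\beta\|P\|_2$$
for all $x\in\mathcal K$ of norm at most $\beta\|P\|_2$. Thus $M\ge0$ and $\ell(x)\ge-M\|x\|_2$ on $\mathcal K$. Apply the Hahn-Banach theorem on $L^2(\pi)$ to the finite sublinear functional
$$x'\mapsto\inf_{x\in\mathcal K}\{\ell(x)+M\|x'+x\|_2\}.$$
A linear functional below it is represented by a $\zeta$ which has $\|\zeta\|_2\le M$ and satisfies (10). Hence (13) holds, and the definition of $M$ gives
$$\|\lambda\|_2\le C_0M\le C_0\|\lambda\|_2/\beta=\|\lambda\|_2/2.$$
This contradicts $\mu\ne0$. □

We next drop (C2).

**Theorem 2.** Under the assumptions of section 3, let $U$ satisfy (C1), and consider any multiplier of a pointwise regular solution. Then the measures $\mu_j$ have no atoms in $(0,\hat T)$. If $m\le3$, they are absolutely continuous on $(0,\hat T)$. If $m\ge4$, they vanish on every Borel set $Z\subset(0,\hat T)$ with
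$$\dim_PZ<\frac{m-2}{2m-5}.$$

**Proof.** For $m=2$ the condition (C2) is automatic, and Theorem 1 applies. Let $m\ge3$. Since $\zeta=0$ on $(0,\hat T)$, Lemma 6 and (4) give, for compatible pairs,
$$\bar\mu[\sigma,\tau]^2\le C(\tau-\sigma)\big(\tau-\sigma+\alpha|v^+(\tau)-v^-(\sigma)|\big),\tag{14}$$
where $\alpha=\min\{|p(\sigma-)|,|p(\tau+)|\}$ is bounded. Taking $\sigma=\tau$ excludes atoms, so $p$ is continuous on $(0,\hat T)$.

Fix $J$ and discard the countably many isolated points of $S_J$. For each remaining $\tau$, let $v(\tau)$ be a cluster point of the means of $\hat u$ between $\tau$ and points of $S_J$ tending to $\tau$. Then $p(\tau)$ is normal at $v(\tau)$, and (9) gives $c_j(\tau)\cdot v(\tau)=y_j(\tau)$ for $j\in J$. We may therefore take $v^\pm(\tau)=v(\tau)$ in (14).

It remains to cover these instants by countably many sets on which $\bar\mu$ satisfies (7) with $l=m-2$, for then Lemma 4 gives the theorem. On the set where $p=0$, the relation (14) gives (7) locally with $w=0$.

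Suppose that $p(\tau_0)\ne0$, put $v_0=v(\tau_0)\in\partial U$, and fix $j\in J$. By Lemma 5(i), $c_j(\tau_0)$ is not parallel to $p(\tau_0)$, and hence not to $N(v_0)$. Let $\Pi$ be the orthogonal projection onto the $(m-2)$-dimensional space orthogonal to $c_j(\tau_0)$ and $N(v_0)$.

Consider instants $\sigma<\tau$ at which $p\neq0$, with $(\sigma,v(\sigma))$ and $(\tau,v(\tau))$ tending to $(\tau_0,v_0)$. The difference $\Delta v=v(\tau)-v(\sigma)$ satisfies
$$N(v_0)\cdot\Delta v=o(|\Delta v|),\qquad c_j(\tau_0)\cdot\Delta v=O(\tau-\sigma)+o(|\Delta v|).$$
In a neighborhood of $(\tau_0,v_0)$ we thus have $|\Delta v|\le C(|\Pi\Delta v|+\tau-\sigma)$, and (14) gives (7) with $w=\Pi v$. Countably many such neighborhoods cover all the points $(\tau,v(\tau))$ with $p(\tau)\neq0$. □

## 6. Examples and Concluding Remarks

Both examples use the same time optimal problem. Let $U$ be compact. Let $z=(c,b,y):[0,2]\to\mathcal O$ be a $C^1$ path along which $c,b$ are linearly independent and $|F(z)|<1$. Extend it beyond $[0,2]$ in any $C^1$ manner.

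$(\mathrm P_z)$ *Minimize $T$ subject to $u\in\Omega$ and*
$$\dot x_1=c(\tau)\cdot u-y(\tau),\qquad\dot x_2=\big(b(\tau)-(\tau-1)c(\tau)\big)\cdot u+K,$$
$$x_1(\tau)\le0\ \text{ on }[0,T],\qquad x_2(0)-2x_1(0)\le0,\qquad X-x_2(T)-2x_1(T)\le0.$$

Here $K$ is so large that $\dot x_2\ge1$ on $[0,2]$ for all controls. The number $X$ is the maximum of $x_2(2)+2x_1(2)$ under the other constraints with $T=2$. This maximum is attained, because the quantity is at most $4x_1(0)+C$ and the controls form a weakly compact set.

Put $\varphi(\tau)=F(z(\tau))+\tau-1$, so that $|\varphi|<2$. We call $\tau_0\in(0,2)$ a *cut point* if $\varphi\le\varphi(\tau_0)$ on $[0,\tau_0]$ and $\varphi\ge\varphi(\tau_0)$ on $[\tau_0,2]$. The next lemma evaluates the multiplier at such points without knowledge of the optimal control.

**Lemma 7.** The problem $(\mathrm P_z)$ has optimal solutions. Each of them has $\hat T=2$ and is pointwise regular. Each of their multipliers has $\eta^-=\eta^+=:\eta>0$, and at every cut point
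$$\mu[0,\tau_0)=\mu[0,\tau_0]=\eta\,(\varphi(\tau_0)+2).$$

**Proof.** The time $T=2$ is feasible. A feasible solution with $T<2$ could be prolonged to $[0,2]$ by a measurable control with $c\cdot u=y$, and it would then exceed $X$. Hence the minimum time is $2$.

Since $A=0$, the relation $\psi(0-)=0$ reads $\eta^-=\eta^+=\eta$ and $\mu(I)=4\eta$. So $\eta>0$, and we normalize $\eta=1$. Put $\nu(\tau)=\mu[0,\tau]-2$. On $(0,2)$ we have
$$\psi=(-\nu,-1),\qquad p=b+(\nu-\tau+1)c.$$
If $(\tau,v)\in\Gamma$, a one-sided limit of $p$ at $\tau$, taken within $I$, is normal at $v$. This limit and $c(\tau)$ are linearly independent, so the solution is pointwise regular. Further, by Lemma 3(i), $d\hat x_1/d\tau$ is non-zero with the sign of $\nu-\varphi$ at almost every point where $\nu\ne\varphi$.

Suppose that $\nu(\tau_0)>\varphi(\tau_0)$. Then $\mu[0,\tau_0]>0$, so $\hat x_1$ has a last zero $\tau_1$ in $[0,\tau_0]$. The function $\nu$ is constant on $[\tau_1,\tau_0]$, and hence $\nu>\varphi$ on $[\tau_1,\tau_0+\epsilon]$ for some $\epsilon>0$. Thus $\hat x_1$ increases strictly from the value $0$, which violates the constraint.

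Similarly, if $\nu(\tau_0-)<\varphi(\tau_0)$, then $\mu[\tau_0,2]>0$ and $\hat x_1$ has a first zero $\tau_2\ge\tau_0$. On some interval $[\tau_0-\epsilon,\tau_2]$ it decreases strictly to $0$, which is again impossible. Therefore $\varphi(\tau_0)\le\nu(\tau_0-)\le\nu(\tau_0)\le\varphi(\tau_0)$. □

**Theorem 3.** Let $U$ be compact and convex with $C^1$ boundary, and not pinched. Let $\Theta:[0,\infty)\to[0,\infty)$ be increasing, with $\Theta(t)/t\to\infty$ as $t\to\infty$. Then there is a $C^1$ path $z$ as above such that no multiplier of an optimal solution of $(\mathrm P_z)$ has a density $\lambda$ with $\int_0^2\Theta(\lambda)\,d\tau<\infty$. If $U$ satisfies (C1), the components $c$ and $y$ can be taken of class $C^\infty$.

**Proof.** Take the points of Lemma 3(ii), and note that $F(z_*)=0$. Choose balls $W_0\supset W_1\supset\cdots$ in $\mathcal O$, centered at $z_*$, on which $c,b$ are independent. We require that $W_k$ have radius at most $2^{-k^2}$ and that $|F|\le2^{-k}/100$ on $W_k$.

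Choose $L_k\ge1$ with $\Theta(t)\ge4^kt$ for $t\ge L_k$. After passing to a subsequence, we have for all $k\ge1$
$$z_k,z_k'\in W_k,\qquad\epsilon_k:=\big(|z_k'-z_k|/d_k\big)^{1/2}\le4^{-k}/L_k.$$
In particular $d_k\le2^{-k}/100$. Put $z_0=z_*$.

We define the path as follows. Each movement is along a segment and follows a rescaled copy of one fixed monotone $C^\infty$ step function, constant near its ends. Let $z=z_*$ on $[0,1]$, and divide $I_k=[1+2^{-k},1+2^{1-k}]$ into quarters.

- In the second quarter place $n_k=\lfloor2^{-k}/(16d_k)\rfloor$ consecutive periods of length $4d_k$. In a period starting at $\sigma$, move from $z_k$ to $z_k'$ during the *rising interval* $[\sigma,\sigma+\epsilon_kd_k]$. Rest until $\sigma+2d_k$, and return to $z_k$ during $[\sigma+2d_k,\sigma+3d_k]$.
- At all other times in the first three quarters, let $z=z_k$.
- In the last quarter, move from $z_k$ to $z_{k-1}$.

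The speed in the periods is $O(\epsilon_k)$, and the $i$th derivative in the last quarter is $O(2^{ik-(k-1)^2})$. So $z$ is of class $C^1$. Under (C1), the components $c,y$ move only in the last quarters and are of class $C^\infty$. Also $|F(z(\tau))|\le|\tau-1|/50$ everywhere.

We claim that each end $\tau_0$ of a rising interval is a cut point. If $\tau$ is outside the first three quarters of $I_k$, then $|\tau-\tau_0|\ge2^{-k}/4$, and
$$|F(z(\tau))-F(z(\tau_0))|\le\frac{|\tau-\tau_0|+3\cdot2^{-k}}{50}<|\tau-\tau_0|.$$
In the first three quarters we have $0\le F(z)\le d_k$, which settles the case $|\tau-\tau_0|\ge d_k$. The remaining $\tau$ lie in $[\sigma-d_k,\sigma+2d_k]$. There $F(z)$ equals $0$ before the rising interval and $d_k$ after it. The claim follows.

Let $E_k$ be the union of the rising intervals in $I_k$. Its length is at most $\epsilon_k$, while Lemma 7 gives $\mu(E_k)\ge\eta n_kd_k\ge\eta2^{-k-5}$. If $\mu$ has a density $\lambda$, then
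$$\int_0^2\Theta(\lambda)\,d\tau\ge4^k\big(\mu(E_k)-L_k\epsilon_k\big)\ge\eta2^{k-5}-1$$
for every $k$. □

**Corollary 3.1.** Let $U$ be compact and convex with $C^1$ boundary, and consider all problems of section 3 with control set $U$. The following are equivalent.

(a) $U$ is pinched.

(b) Every pointwise regular feasible solution is regular.

(c) Every multiplier of a pointwise regular optimal solution has a bounded density.

(d) Every pointwise regular optimal solution has a multiplier with a density in some $L^r$, $r>1$.

If $U$ satisfies (C1), the equivalence remains true when (b) is required only for linear systems with $C^\infty$ coefficients.

**Proof.** Theorem 1 shows that (a) implies (b) and (c), and each of these implies (d). Lemma 7 and Theorem 3, with $\Theta(t)=t\log(1+t)$, show that (d) implies (a).

For the last assertion, let $U$ satisfy (C1) but not (C2), and take an optimal solution from Theorem 3. Replace the equation for $x_2$ by $\dot x'=u$ in $R^m$, and omit the endpoint constraints. We obtain a pointwise regular solution of a $C^\infty$ linear system. Each variation $(x_1,x')$ of this system gives a variation $(x_1,x_2)$ of $(\mathrm P_z)$, where
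$$x_2(\tau)=\int_0^\tau\big(b-(t-1)c\big)\cdot\dot x'\,dt.$$
Integration by parts gives $\|x_2\|_2\le C\|x'\|_2$. If the new solution were regular, the original one would be regular too, contrary to Theorem 3. □

We now show that the dimension in Theorem 2 is sharp.

**Theorem 4.** Let $m\ge4$ and $(m-2)/(2m-5)<d<1$. There are a compact convex set $U\subset R^m$ satisfying (C1) and a $C^1$ path $z$ as above, with $c$ and $y$ constant, having the following property. For every multiplier of an optimal solution of $(\mathrm P_z)$, the measure $\mu$ has a non-zero singular continuous part carried by a Cantor set in $(0,2)$ of packing and Hausdorff dimension $d$.

**Proof.** Put $l=m-2$ and choose $\omega$ with $1<d/(2d-1)<\omega<l$. Put $M=2^l$, $\rho=M^{-1/\omega}$ and $r=M^{-1/d}$. Then
$$\rho<1/2,\qquad\rho^{2\omega-1}<r<1/M.\tag{15}$$

We first construct an arc of Whitney's type. Let $\Sigma\subset[0,1]$ be the self-similar Cantor set generated by the two intervals of length $\rho$ centered at $1/4$ and $3/4$. Their products are $M$ disjoint cubes $Q_i=T_i(Q)$ inside $Q=[0,1]^l$, where the $T_i$ are homotheties of ratio $\rho$.

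Let $q^-,q^+$ be the centers of two opposite faces of $Q$. Join $q^-$ to $T_1q^-$, each $T_iq^+$ to $T_{i+1}q^-$, and $T_Mq^+$ to $q^+$ by disjoint polygonal arcs. Apart from their ends, these arcs are to lie in the interior of $Q$ and outside the $Q_i$. For $l=2$, number the squares row by row and follow a Z-shaped route. For $l\ge3$, use general position.

Choose $M$ disjoint closed intervals of length $r$ in $(0,1)$. They generate a self-similar Cantor set $Z$ of dimension $d$. On the $M+1$ remaining intervals, which we call gaps, traverse the arcs in order by $C^1$ maps with zero velocity at the ends and corners. Repeat the construction in each of the $M$ intervals and its cube. This gives a continuous map $w:[0,1]\to Q$ which sends each interval of generation $j$ into a cube of side $\rho^j$.

Let $\chi$ be one half of the Cantor function of $Z$. We claim that
$$|\chi(t)-\chi(t')|\le C|w(t)-w(t')|^\omega.\tag{16}$$
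Suppose that $\chi(t)\neq\chi(t')$, and let $j$ be the last generation in which $t,t'$ share an interval. The left side is at most $M^{-j}=\rho^{j\omega}$. By self-similarity it suffices to bound $|w(t)-w(t')|$ from below when $j=0$. The first arcs and cubes form a chain of compact sets in which only neighbors meet, so only an arc and an adjacent cube $Q_i$ need attention. The function $\chi$ keeps its value on the connecting arc inside $Q_i$ that continues the given one. The rest of the curve in $Q_i$ stays at a positive distance from the given arc. This proves (16).

Next let $G(w)=\sum_{i=1}^lG_1(w_i)$, where $G_1''=\operatorname{dist}(\cdot,\Sigma)^{2\omega-2}$. Every subinterval of $[0,1]$ of length $\delta$ contains an interval of length $\delta/C$ at distance at least $\delta/C$ from $\Sigma$. Also $0\le G_1''\le1$ on $[0,1]$. These two facts give, for $w,w'\in Q$,
$$|w'-w|^{2\omega}+|\nabla G(w')-\nabla G(w)|^2\le C\big(G(w')-G(w)-\nabla G(w)\cdot(w'-w)\big).\tag{17}$$

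The curve $\gamma(t)=\nabla G(w(t))$ is of class $C^1$. Indeed, $|D^2G|\le\rho^{j(2\omega-2)}$ on a cube of generation $j$. On the gaps of an interval of generation $j$ we therefore have $|\dot\gamma|\le C(\rho^{2\omega-1}/r)^j$. By (15), $\dot\gamma$ extends by zero to a continuous function. The curve $\gamma$ is a primitive of this function, because its oscillations on the intervals of generation $j$ have sum $O((M\rho^{2\omega-1})^j)\to0$.

Now define, in $R\times R^l\times R=R^m$,
$$v(t)=\big(0,\ w(t),\ G(w(t))\big),\qquad n(t)=\big(\chi(t),\ \gamma(t),\ -1\big),\qquad N_t=n(t)/|n(t)|.$$
By (16) and (17), $|n(t)-n(t')|^2\le C\,n(t)\cdot(v(t)-v(t'))$. Since $1\le|n|\le C$, there is an $\epsilon>0$ such that
$$N_t\cdot(v(t)-v(t'))\ge\tfrac\epsilon2|N_t-N_{t'}|^2=\epsilon N_t\cdot(N_t-N_{t'})\tag{18}$$
for all $t,t'$. Let $U$ be the closed $\epsilon$-neighborhood of the convex hull of the points $v(t)-\epsilon N_t$. It satisfies (C1), since the projection onto a convex set is Lipschitz continuous. By (18), $N_t$ is normal to $U$ at $v(t)$.

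Finally put $c=(1,0,\dots,0)$, $y=0$ and $b(\tau)=(0,\gamma(\tau/2),-1)$. The hyperplane $c\cdot v=0$ passes through $v(t)$ and is not tangent there, so $z(\tau)\in\mathcal O$. The vector $b(\tau)+\chi(\tau/2)c$ is normal at $v(\tau/2)$, and Lemma 3(i) gives $F(z(\tau))=\chi(\tau/2)$. Thus $\varphi$ is increasing and every point of $(0,2)$ is a cut point. By Lemma 7,
$$\mu[0,\tau]=\eta\,\big(1+\tau+\chi(\tau/2)\big)\quad\text{for }0<\tau<2.\qquad\square$$

We close with some particular control sets. In the plane, every convex set with $C^{1,1}$ boundary is pinched. Let $m\ge3$ and write $v=(v',v_m)$. The body $|v'|^4+v_m^2\le1$ is pinched, although it is flat at its poles, because all its curvatures are of order $|v'|^2$ there. The body $|v'|^2+v_m^4\le1$ is not pinched, because exactly one curvature vanishes on its equator.

For $m\ge3$ and $1<r<\infty$, the unit ball of the $\ell^r$ norm is pinched only when $r=2$. Condition (C1) fails for $r<2$, and (C2) fails for $r>2$ near points with exactly one zero coordinate. On the other hand, the epigraph of $|u|^r$, with the Euclidean norm, is pinched for all $r\ge2$. Theorem 1 therefore also covers these running costs with unrestricted controls, although for $r>2$ they violate the strengthened Legendre condition at $u=0$.

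Two limits of the results should be noted. In Theorems 3 and 4 the coefficient $b$ is only asserted to be $C^1$, which lies within the assumptions of [4]; we do not claim the same behavior of multipliers when all coefficients are smoother. The lower bound of Theorem 2 concerns packing dimension, and we do not claim it for Hausdorff dimension.

## References

[1] R.V. Gamkrelidze, *Optimal processes with bounded phase coordinates*, Izv. Akad. Nauk SSSR Ser. Mat. 24 (1960), 315-356.

[2] L.W. Neustadt, *An abstract variational theory with applications to a broad class of optimization problems II. Applications*, SIAM J. Control 5 (1967), 90-137.

[3] R.B. Vinter, *Optimal control*, (Birkhäuser, Boston, 2000).

[4] Y. Nagahisa, *Necessary conditions for optimal solution of control problems with state-variable inequality constraints*, Faculty of Education, Yamaguchi Univ. (received 2001).

[5] W.W. Hager, *Lipschitz continuity for constrained processes*, SIAM J. Control Optim. 17 (1979), 321-338.

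[6] G.N. Galbraith and R.B. Vinter, *Lipschitz continuity of optimal controls for state constrained problems*, SIAM J. Control Optim. 42 (2003), 1727-1744.

[7] I.A. Shvartsman and R.B. Vinter, *Regularity properties of optimal controls for problems with time-varying state and control constraints*, Nonlinear Anal. 65 (2006), 448-474.

[8] H. Frankowska, *Regularity of minimizers and of adjoint states in optimal control under state constraints*, J. Convex Anal. 13 (2006), 299-328.

[9] A.V. Gorbacheva and D.Yu. Karamzin, *Lipschitz continuity of the measure Lagrange multiplier from the maximum principle for optimal control problems with state constraints of equality and inequality type*, Tambov Univ. Reports Ser. Nat. Tech. Sci. 22 (2017), 508-516.

[10] P. Bettiol and H. Frankowska, *Hölder continuity of adjoint states and optimal controls for state constrained problems*, Appl. Math. Optim. 57 (2008), 125-147.

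[11] A.V. Arutyunov and D.Yu. Karamzin, *On some continuity properties of the measure Lagrange multiplier from the maximum principle for state constrained problems*, SIAM J. Control Optim. 53 (2015), 2514-2540.

[12] D. Karamzin and F.L. Pereira, *On a few questions regarding the study of state-constrained problems in optimal control*, J. Optim. Theory Appl. 180 (2019), 235-255.

[13] L.V. Kovalev and D. Maldonado, *Mappings with convex potentials and the quasiconformal Jacobian problem*, Illinois J. Math. 49 (2005), 1039-1060.

[14] L.V. Kovalev, *Quasiconformal geometry of monotone mappings*, J. London Math. Soc. 75 (2007), 391-408.

[15] H. Whitney, *A function not constant on a connected set of critical points*, Duke Math. J. 1 (1935), 514-517.

[16] S. Saks, *Theory of the integral*, 2nd ed., (Monografie Matematyczne, Warsaw, 1937), Chapter IV.
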